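\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\SE}{\operatorname{SE}(3)}
\newcommand{\sn}{\operatorname{sn}}
\newcommand{\cn}{\operatorname{cn}}
\newcommand{\dn}{\operatorname{dn}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Extremal Controls with Zero Axial Momentum in the Sub-Riemannian
Problem on $\SE$: a Short Proof via the Euler Top}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the formulas of Mashtakov and Popov for normal
extremal controls in the sub-Riemannian problem on $\SE$, in the case when the
momentum of rotation about the direction of motion is zero. One substitution
turns the equations for the controls into the differential equations of the
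Jacobi functions $\sn$, $\cn$, $\dn$.
\end{abstract}

\section{Introduction}\label{sec:1}

This note concerns shortest motions of a rigid body in $\R^3$ that may slide
along one of its axes and turn about the other two. They are the minimizers of
a left-invariant sub-Riemannian (SR) problem on the group $\SE$ of Euclidean
motions. The problem is used for tracking elongated structures in
three-dimensional images~\cite{DGDM}.

In the planar version, the equations for the extremal controls reduce to the
pendulum~\cite{MS}. In space, Duits, Ghosh, Dela Haije and
Mashtakov~\cite{DGDM} proved Liouville integrability and, for zero axial
momentum, found the geodesics whose spatial projections have no cusps.
Mashtakov and Popov~\cite{MP} then computed all normal extremal controls with
zero axial momentum. Later, Bor, Jackman and Tabachnikov~\cite{BJT} studied the
corresponding geodesics on $\R^3\times S^2$ as bicycle paths and related them
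to Kirchhoff rods.

Let $\cA_1,\cA_2,\cA_3$ be the left-invariant vector fields of translation
along the axes of the body, and $\cA_4,\cA_5,\cA_6$ those of rotation about
these axes. For $i,j\in\{1,2,3\}$,
\[
[\cA_i,\cA_j]=0,\qquad
[\cA_{i+3},\cA_j]=\sum_{l=1}^3\varepsilon_{ijl}\,\cA_l,\qquad
[\cA_{i+3},\cA_{j+3}]=\sum_{l=1}^3\varepsilon_{ijl}\,\cA_{l+3},
\]
where $\varepsilon_{ijl}$ is the Levi-Civita symbol. The SR problem is to join
two given points of $\SE$ by a Lipschitz curve $\gamma$ with
\begin{equation}\label{eq:problem}
\dot\gamma=u_3\cA_3+u_4\cA_4+u_5\cA_5,\qquad
\int_0^{t_1}\sqrt{\xi^2u_3^2+u_4^2+u_5^2}\dd t\to\min,
\end{equation}
where $\xi>0$. Dilating $\R^3$ by the factor $\xi$ replaces $u_3$ by $\xi u_3$,
so we take $\xi=1$.

As in~\cite{MP}, we consider the normal extremals $\lambda(t)\in T^*\SE$ of the
Pontryagin maximum principle (PMP), see~\cite{AS}. They are the trajectories of
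the Hamiltonian $H=\frac12\sum_{j=3}^5\langle\lambda,\cA_j\rangle^2$, and their
controls are $\langle\lambda,\cA_j\rangle$, $j=3,4,5$. We may therefore write
$u_i=\langle\lambda,\cA_i\rangle$ for all $i=1,\dots,6$. The vertical part of
the Hamiltonian system is
$\dot u_i=\{H,u_i\}=\sum_{j=3}^5u_j\langle\lambda,[\cA_j,\cA_i]\rangle$.
With the brackets above it reads
\[
\begin{aligned}
\dot u_1&=-u_3u_5, & \dot u_2&=u_3u_4, & \dot u_3&=u_1u_5-u_2u_4,\\
\dot u_4&=u_2u_3-u_5u_6,\quad & \dot u_5&=u_4u_6-u_1u_3,\quad & \dot u_6&=0.
\end{aligned}
\]
From now on, the axial momentum $u_6$ is zero at $t=0$. Then $u_6\equiv0$ and
\begin{equation}\label{eq:sys}
\dot u_1=-u_3u_5,\quad \dot u_2=u_3u_4,\quad \dot u_3=u_1u_5-u_2u_4,\quad
\dot u_4=u_2u_3,\quad \dot u_5=-u_1u_3.
\end{equation}
Solutions exist for all $t\in\R$, since $H$ and $u_1^2+u_2^2+u_3^2$ are
conserved.

The proof in~\cite{MP} passes from~\eqref{eq:sys} to a second order equation
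for $\int u_3\dd t$, and treats it separately in three cases. In the main case
it is brought to the form $\ddot y=-c\sinh y$, whose solution is imported
from~\cite{AHSY}. We obtain the same formulas without solving a second order
equation or evaluating a quadrature. In Section~\ref{sec:2} we combine
$u_1,u_2,u_4,u_5$ into two plane vectors of fixed direction. In
Section~\ref{sec:3} we observe that $u_3$, the difference of the lengths of
these vectors, and the sum of their lengths are multiples of $\sn$, $\cn$ and
$\dn$. All three cases are read off from this identity. The result is stated as
Theorem~\ref{thm} in Section~\ref{sec:4}.

\begin{rem}
The sums and differences used in Section~\ref{sec:2}, and the constants
$A,B,P,Q$ below, come from~\cite{MP}. System~\eqref{eq:top} is the Euler top,
whose solution by Jacobi functions is classical; in~\cite{Meyer} the Jacobi
functions are defined by such a system. Equations~\eqref{eq:rs} are those of
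the two-particle periodic Toda lattice in Flaschka's variables, and their
equivalence with the Euler top is known from the theory of Nahm's equations,
cf.~\cite{Sut}. Our contribution is only to apply this substitution
to~\eqref{eq:sys}. No result of these papers is assumed in the proof.
\end{rem}

\section{Expression for $u_1,u_2,u_4,u_5$ via the integral of $u_3$}
\label{sec:2}

Introduce the vectors
\[
v=(u_1+u_5,\;u_2-u_4),\qquad w=(u_1-u_5,\;u_2+u_4).
\]
Adding and subtracting the equations of~\eqref{eq:sys}, we get
\begin{equation}\label{eq:vw}
\dot v=-u_3v,\qquad \dot w=u_3w,\qquad 4\dot u_3=|v|^2-|w|^2.
\end{equation}
Hence $v=e^{-U}v(0)$ and $w=e^{U}w(0)$, where $U(t)=\int_0^tu_3(\tau)\dd\tau$.
In components,
\begin{equation}\label{eq:uk}
\begin{aligned}
u_1,\ u_5&=\frac{u_1(0)+u_5(0)}2\,e^{-U}\pm\frac{u_1(0)-u_5(0)}2\,e^{U},\\
u_2,\ u_4&=\frac{u_2(0)+u_4(0)}2\,e^{U}\pm\frac{u_2(0)-u_4(0)}2\,e^{-U},
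\end{aligned}
\end{equation}
with the upper sign for $u_1,u_2$ and the lower sign for $u_5,u_4$.

\section{Expression for $u_3$ and its integral}\label{sec:3}

Let $A=|v(0)|^2$ and $B=|w(0)|^2$. The lengths $r=|v|=\sqrt A\,e^{-U}$ and
$s=|w|=\sqrt B\,e^{U}$ satisfy
\begin{equation}\label{eq:rs}
\dot r=-u_3r,\qquad \dot s=u_3s,\qquad 4\dot u_3=r^2-s^2.
\end{equation}
So the functions $X=-2u_3$, $Y=s-r$, $Z=s+r$ satisfy
\begin{equation}\label{eq:top}
2\dot X=YZ,\qquad 2\dot Y=-XZ,\qquad 2\dot Z=-XY.
\end{equation}

Recall the Jacobi functions of modulus $k\in[0,1]$, see~\cite[Ch.~22]{WW}.
Let $F(p,k)=\int_0^p(1-k^2\sin^2\varphi)^{-1/2}\dd\varphi$, where $p\in\R$ if
$k<1$, and $|p|<\pi/2$ if $k=1$. At the point $\psi=F(p,k)$, by definition,
\[
\sn\psi=\sin p,\qquad \cn\psi=\cos p,\qquad \dn\psi=\sqrt{1-k^2\sin^2p}.
\]
Since $\mathrm{d}p/\mathrm{d}\psi=\dn\psi$, differentiation gives
\begin{equation}\label{eq:jacobi}
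\sn'=\cn\,\dn,\qquad \cn'=-\sn\,\dn,\qquad \dn'=-k^2\sn\,\cn.
\end{equation}
For $k=1$ one has $\sn=\tanh$ and $\cn=\dn=1/\cosh$.

To match~\eqref{eq:top} with~\eqref{eq:jacobi}, suppose that $B>0$ and put
\[
P=\sqrt{4u_3^2(0)+\bigl(\sqrt A-\sqrt B\bigr)^2},\qquad
Q=\sqrt{4u_3^2(0)+\bigl(\sqrt A+\sqrt B\bigr)^2},\qquad k=\frac PQ.
\]
The point $(Y(0),X(0))$ has polar radius $P$ and polar angle
\[
p_0=\begin{cases}
-\arcsin\bigl(2u_3(0)/P\bigr), & B\ge A,\\
\pi+\arcsin\bigl(2u_3(0)/P\bigr), & B<A;
\end{cases}
\]
if $P=0$, we take $p_0=0$. We have $k=1$ only for $A=0$, and then
$Y(0)=\sqrt B>0$, so $|p_0|<\pi/2$. Thus the phase
$\psi_t=F(p_0,k)+Qt/2$ is well defined.

\begin{lem}\label{lem}
If $B>0$, then
$(X,Y,Z)=(P\sn\psi_t,\;P\cn\psi_t,\;Q\dn\psi_t)$ for all $t$.
\end{lem}

\begin{proof}
The right-hand side solves~\eqref{eq:top}, by~\eqref{eq:jacobi} and $kQ=P$.
At $t=0$ it equals
\[
\Bigl(P\sin p_0,\;P\cos p_0,\;\sqrt{Q^2-4u_3^2(0)}\Bigr)=(X(0),Y(0),Z(0)).
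\]
The claim follows from uniqueness for the Cauchy problem.
\end{proof}

As $X=-2u_3$ and $Y+Z=2\sqrt B\,e^U$, we have found both unknown functions:
\begin{equation}\label{eq:main}
u_3(t)=-\frac P2\sn\psi_t,\qquad
e^{U(t)}=\frac{P\cn\psi_t+Q\dn\psi_t}{2\sqrt B}\qquad(B>0).
\end{equation}
The case $B=0<A$ reduces to this one by the symmetry
$(u_3,v,w)\mapsto(-u_3,w,v)$ of~\eqref{eq:vw}. If $A=B=0$, then $u_3$ is
constant. This completes the integration of~\eqref{eq:sys}.

It remains to write the answer in the three forms given in~\cite{MP}. Let
\[
b=\sqrt{u_3^2(0)+u_4^2(0)+u_5^2(0)}=\sqrt{u_3^2(0)+\tfrac14|v(0)-w(0)|^2}.
\]
If $b=0$, the initial point is an equilibrium of~\eqref{eq:sys} and the
controls vanish. Assume $b>0$.

\medskip\noindent\textbf{I.} $A=0$. If $B>0$, then $P=Q=2b$, $k=1$ and
$\tanh\psi_0=-u_3(0)/b$. By~\eqref{eq:main},
$e^{-U}=\cosh(\psi_0+bt)/\cosh\psi_0$. Expanding this and taking the
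logarithmic derivative, we obtain
\begin{equation}\label{eq:I}
e^{-U(t)}=\cosh bt-\frac{u_3(0)}b\sinh bt,\qquad
u_3(t)=\frac{u_3(0)\cosh bt-b\sinh bt}{\cosh bt-\frac{u_3(0)}b\sinh bt}.
\end{equation}
These formulas also hold if $B=0$, because then $u_3\equiv u_3(0)=\pm b$.

\medskip\noindent\textbf{II.} $B=0$. The symmetry above exchanges $A$ and $B$,
preserves $b$, and changes the signs of $u_3$ and $U$. So~\eqref{eq:I} gives
\begin{equation}\label{eq:II}
e^{U(t)}=\cosh bt+\frac{u_3(0)}b\sinh bt,\qquad
u_3(t)=\frac{u_3(0)\cosh bt+b\sinh bt}{\cosh bt+\frac{u_3(0)}b\sinh bt}.
\end{equation}

\medskip\noindent\textbf{III.} $AB\ne0$. Put
$y=\ln(s/r)=2U+\frac12\ln(B/A)$. Since $rs=\sqrt{AB}$, we have
\[
\frac sr=1+\frac{s(s-r)}{rs}=1+\frac{Y(Y+Z)}{2\sqrt{AB}},
\]
and Lemma~\ref{lem} gives
\begin{equation}\label{eq:III}
\begin{gathered}
y(t)=\ln\left(1+\frac{P^2\cn^2\psi_t+PQ\cn\psi_t\,\dn\psi_t}{2\sqrt{AB}}\right),\\
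U(t)=\frac{y(t)}2-\frac14\ln\frac BA,\qquad
u_3(t)=\frac{\dot y(t)}2=-\frac P2\sn\psi_t.
\end{gathered}
\end{equation}

\section{Conclusion}\label{sec:4}

Together, Sections~\ref{sec:1}--\ref{sec:3} prove the main theorem
of~\cite{MP}.

\begin{teo}\label{thm}
Take a normal extremal of the SR problem~\eqref{eq:problem} on $\SE$,
normalized by $\xi=1$, with $u_6(0)=0$. Along it, the vertical part of the
Hamiltonian system of PMP is~\eqref{eq:sys}. The controls $u_4,u_5$ and the
momenta $u_1,u_2$ are determined by their initial values and by
$U(t)=\int_0^tu_3(\tau)\dd\tau$ through~\eqref{eq:uk}.

If $u_3(0)=u_4(0)=u_5(0)=0$, the controls vanish identically. Otherwise, for
all $t\in\R$, the functions $u_3$ and $U$ are given
\begin{itemize}
\item by~\eqref{eq:I}, if $u_1(0)=-u_5(0)$ and $u_2(0)=u_4(0)$;
\item by~\eqref{eq:II}, if $u_1(0)=u_5(0)$ and $u_2(0)=-u_4(0)$;
\item by~\eqref{eq:III} in all remaining cases.
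\end{itemize}
\end{teo}

Formulas~\eqref{eq:uk}, \eqref{eq:I}, \eqref{eq:II} and~\eqref{eq:III}
correspond to formulas (7), (12), (13) and (15) in the arXiv version
of~\cite{MP}. There the hyperbolic functions are written as exponentials, and
$PQ$ is written as $P^2/k$. In our form, \eqref{eq:III} also covers $P=0$.
The case $u_6\neq0$ and the integration of the horizontal part are not treated
here.

\end{document}
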